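# The Price of Freshness: Lag-weighted Gossip Has No Linear Speed-up, and What Restores It

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-inclusive Freshness-weighted Gossip (SFG) protects decentralised learning from client outages by favouring the models that have missed the least training. Its authors left its convergence open. We show that its lag-based members, SFG-L and SFG-Cut, converge but can forfeit almost all the statistical benefit of collaboration. Consider identical clients with independent outages and a bounded mean number of live neighbours, on a complete graph or a sufficiently good expander. For every fixed discount or margin, $N$ clients then reduce gradient noise no more than $\operatorname{polylog}N$ clients would.

The cause is a law that binds every aggregation rule. A rule whose models absorb training at a speed within $\varepsilon$ of the optimum can effectively use at most a fraction $\exp(-(1+o(1))\sqrt{\chi/\varepsilon})$ of the gradients computed, for an explicit constant $\chi$. We attain this bound with SFG-Pace, which sends one extra scalar with each model. On vertex-transitive expanders of large degree, it combines nearly optimal freshness with linear speed-up.

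## 1 Introduction

A client that returns from an outage holds an outdated model, and averaging passes the damage to its neighbours. Wang, Xiao and Anagnostopoulos (2026a) measure this damage by the *effective lag*, the number of training rounds a model is missing. Their rules SFG-L and SFG-Cut steeply discount every lagging model, including the receiver's own. They bound the error of one aggregation and report clear gains in accuracy. They name two main open questions: how training converges under these weights, and how the margin of the cut should be chosen.

**Staying fresh means discarding work.** Collaboration normally pays because $N$ clients divide the variance of the gradient noise by $N$. This is the linear speed-up. A freshness rule instead copies models that were lucky with their outages and overwrites the rest. Each overwrite loses some gradients. Since lag is inherited, the losses compound in a way that no bound on a single aggregation detects.

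**This paper.** We assign two numbers to a rule. Its *speed* is the rate at which a model absorbs training. Its *efficiency* is the fraction of all computed gradients that the model effectively uses. We determine how efficient a fast rule can be, where SFG lies, and how to do better.

**Contributions.**

- **A convergence bound** (Proposition 1). For a common smooth objective, SFG-L and SFG-Cut converge. Speed governs the optimisation term and efficiency the statistical term.
- **A frontier for all rules** (Theorem 2). Speed within $\varepsilon$ of the optimum forces efficiency at most $C\varepsilon^{-3}e^{-\sqrt{\chi/\varepsilon}}$, even for a rule that knows the future.
- **The collapse of lag weighting** (Theorem 3, Corollary 4). On good expanders, every fixed discount or margin gives asymptotically optimal speed and only $\operatorname{polylog}N$ effective clients. Constant efficiency requires a margin of order at least $\log N$.
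- **A rule on the frontier** (Theorem 6). SFG-Pace matches Theorem 2, including the constant $\chi$.

The proofs are in Appendix A.

## 2 Related work

**Staleness-aware aggregation.** Gossip learning weights models by inherited update counts (Hegedűs et al., 2019), and limited merging drops those with low counts (Danner et al., 2023). Giaretta and Girdzijauskas (2019) observed that fast nodes can bias gossip learning. Our effect needs no difference between clients. Wang et al. (2026b) report that the advantage of SFG-L depends on the learning rate and can reverse at a mature checkpoint. That study is empirical.

**Linear speed-up.** Doubly stochastic gossip has linear speed-up (Koloskova et al., 2020), and corrected methods recover it on fixed row-stochastic networks (Liang et al., 2025). The closest negative result is by F. Wang et al. (2026), who construct periodic directed networks on which stochastic push–pull loses it. Our network is undirected and random, with exchangeable outages, and the rule itself creates the imbalance. Our efficiency is an effective sample size, related to the effective number of neighbours of Vogels et al. (2022).

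**Branching with selection.** The $\log^{-2}N$ correction to the speed of a selected population was predicted by Brunet and Derrida (1997) and proved for a branching–selection system by Bérard and Gouéré (2010). Polylogarithmic genealogical time scales appear in Brunet et al. (2007) and Berestycki et al. (2013). The exponent $\sqrt{\chi/\varepsilon}$ is that of the survival probability of a killed branching random walk (Gantert et al., 2011).

We borrow two tools from this literature: sine test functions in a strip (Kesten, 1978), and counting the points where a fast path starts a long good stretch (Pemantle, 2009). Its monotone couplings do not apply to SFG, because making one candidate fresher can make the aggregate staler. We use a drift argument that needs no monotonicity.

**Positioning.** On vertex-transitive graphs that satisfy Theorems 3(ii) and 6, the picture is as follows.

| Rule | Speed | Effective clients |
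|---|---|---|
| Metropolis averaging | $1$ | $N$ |
| SFG-L, SFG-Cut | $v_*-(1+o(1))\chi/\log^2N$ | at most $\operatorname{polylog}N$ |
| Any rule | at least $v_*-\varepsilon$ | at most $Ne^{-(1+o(1))\sqrt{\chi/\varepsilon}}$ |
| SFG-Pace | at least $v_*-\varepsilon$ | at least $Ne^{-(1+o(1))\sqrt{\chi/\varepsilon}}$ |

## 3 Problem setting

**Clients and outages.** The graph is connected and $D$-regular, with $N$ vertices and $D\ge3$. Its random-walk matrix is $P$, and $\mu$ is the second largest absolute eigenvalue of $P$.

**Assumption 1.** In each round $t$, each client is available ($a_i^t=1$) with probability $p$ and each edge is up with probability $q$, all independently. The number $k=pqD>0$ is fixed, and $p\le p_0$ for a fixed $p_0<1/(1+k)$.

An edge is *live* if it is up and both ends are available, so an available client has $k$ live neighbours on average. The assumption covers reliable links with rare availability ($q=1$, $p=k/D$). It also covers constant availability with a few random contacts per round ($p$ fixed, $q=k/(pD)$). We call the availabilities and edge states the *trace*.

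**Aggregation.** The candidate set $S_i^t$ contains $i$ and its live neighbours. A *rule* is any random sequence of row-stochastic matrices $W^t$ with $W^t_{ij}=0$ for $j\notin S_i^t$. It is *causal* if $W^t$ is a function of the trace up to round $t$. From a common model $x^0$ and counts $n_i^0=0$,

$$x_i^{t+1}=\sum_jW_{ij}^tx_j^t-\eta a_i^tg_i^t,\qquad n_i^{t+1}=\sum_jW^t_{ij}n_j^t+a_i^t,$$

where $g_i^t$ is a stochastic gradient at the aggregate. The effective lag is $\ell_i^t=t-n_i^t$.

**Aggregation rules.** At a receiver $i$, let $\Delta_j=\ell_j-\min_{l\in S_i}\ell_l$. SFG-L uses weights proportional to $\gamma^{\Delta_j}$ with $\gamma<1$. SFG-Cut uses only candidates with $\Delta_j\le L$. We call a causal rule *$(\beta,L)$-steep*, for $\beta>0$ and $L\ge0$, if

$$W_{ij}^t\le e^{-\beta(\Delta_j-L)}.$$

SFG-L is $(\beta,0)$-steep whenever $\gamma\le e^{-\beta}$, and SFG-Cut is $(1,L)$-steep. *Metropolis averaging* puts weight $1/\max(|S_i|,|S_j|)$ on each live edge and the remainder on the diagonal.

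**Metrics.** Fix a client $o$ and a horizon $T$, and write $\Phi^{r,t}=W^{t-1}\cdots W^r$. The *influence* of the gradient $g_j^r$ is $I_{jr}=\Phi^{r+1,T}_{oj}a_j^r$. Thus

$$x_o^T=x^0-\eta\sum_{j,r}I_{jr}g_j^r,\qquad n_o^T=\sum_{j,r}I_{jr}.$$

With $Q=\sum_{j,r}I_{jr}^2$, the *speed* and *efficiency* are

$$v_T=\frac{\mathbb E n_o^T}{pT},\qquad \mathcal E_T=\frac{(\mathbb E n_o^T)^2}{NpT\,\mathbb EQ}.$$

Cauchy–Schwarz and $Q\le n_o^T$ give $v_T/N\le\mathcal E_T\le1$. We call $N\mathcal E_T$ the *effective number of clients*. Training alone has $v_T=N\mathcal E_T=1$. Metropolis averaging has $v_T=1$ and $\mathcal E_T\to1$ (Appendix A.1).

**Conventions.** Positive constants $c,C$, including those implied by $\asymp$ and $O(\cdot)$, depend only on $k$, $p_0$ and, for steep rules, $\beta$. The notation $O_G(\cdot)$ and the phrase "for large $T$" also allow dependence on the network and the rule.

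## 4 What freshness costs

### 4.1 Speed and efficiency control training

Let $\operatorname{osc}(W)$ be the largest total-variation distance between two rows of $W$, and let $\Xi_t=\sum_{r<t}\operatorname{osc}(\Phi^{r+1,t})$. A rule is *mixing* if $\sup_t\mathbb E\Xi_t^2<\infty$.

**Proposition 1 (Convergence).** Every steep rule is mixing. Suppose that all clients share a $\Lambda$-smooth objective $f$ with $f(x^0)-\inf f\le f_0$. Given the trace and the past, let the gradients be independent and unbiased, with variance at most $\sigma^2$ and norm at most $\Gamma$. For a causal mixing rule, $\eta\le1/\Lambda$ and $I_t=\sum_jI_{jt}$,

$$\frac{\mathbb E\sum_{t<T}I_t\|\nabla f(x_o^t)\|^2}{\mathbb E\sum_{t<T}I_t}\le\frac{4f_0}{\eta v_TpT}+\frac{2\Lambda\sigma^2\eta v_T}{N\mathcal E_T}+O_G\!\left(\frac{\Lambda^2\Gamma^2\eta^2}{v_T}\right).$$

At a given step size, speed reduces the first term. With a tuned step size and large $T$, the leading term has order $\sqrt{\Lambda f_0\sigma^2/(N\mathcal E_T\,pT)}$. Efficiency bounded below independently of $N$ therefore gives linear speed-up.

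### 4.2 Every fast rule discards most gradients

Define

$$\kappa(z)=\frac1p\log\big(1-p+p(1+k)e^z\big).$$

Because $p(1+k)<1$, there is a unique $\theta>0$ with $\theta\kappa'(\theta)=\kappa(\theta)$. Put

$$v_*=\kappa'(\theta),\qquad \chi=\tfrac12\pi^2\theta\kappa''(\theta).$$

Then $1<v_*<1/p$. For $k=1$ and $p\to0$, for example, $v_*\to4.31\ldots$

**Theorem 2 (The freshness frontier).** Every rule has $v_T\le v_*$. For $0<\varepsilon\le c$ and $T\ge T_0(\varepsilon,k,p)$, every rule with $v_T\ge v_*-\varepsilon$ satisfies

$$\mathcal E_T\le C\varepsilon^{-3}\exp\big(-\sqrt{\chi/\varepsilon}\big).$$

The rule may use the models, global information and the future of the trace. A fast chain of updates must repeatedly pass through very rare points of the trace, and the gradients computed there receive large influence.

### 4.3 Lag weighting goes to the end of the frontier

One might expect a mild discount to select a moderate point of this trade-off. In a large network it does not.

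**Theorem 3 (Collapse).** For every $(\beta,L)$-steep rule, the following hold for large $T$.

1. On every graph, $\mathcal E_T\le(e^L\log D)^C/D$.
2. If $\mu\le(e^L\log N)^{-C}$, then
$$N\mathcal E_T\le(e^L\log N)^C.$$
3. Under the same condition, for fixed $L$ and $N\to\infty$,
$$v_T=v_*-(1+o(1))\frac{\chi}{\log^2N},$$
and no rule is faster to this order.

We refer to these parts as (i)–(iii). Part (ii) includes large complete graphs. It also includes non-bipartite Ramanujan graphs, which have $\mu\le2/\sqrt D$ (Lubotzky et al., 1988), once $D$ exceeds a fixed power of $\log N$. On the complete graph, part (i) shows that SFG-Cut needs $L=\Omega(\log N)$ to keep constant efficiency.

The mechanism is as follows. In a large network, some model gets far enough ahead that the rule copies it almost exactly. Its copies then compete in the same way. This competition, rather than the averaging among typical clients, sets the pace of the whole network.

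The loss appears in the actual training error, whatever constant step size is used.

**Corollary 4 (Training time).** In the setting of Theorem 3(ii), fix $L$ and let $N$ be large. Take $f(x)=x^2/2$, $x^0=1$ and gradients $x\pm1$ with independent fair signs. Let $\delta$ be small enough, depending on the network and the rule. If some $\eta\in[0,1]$ gives $\mathbb E(x_o^T)^2\le\delta$, then

$$pT\ge\frac{1}{(e^L\log N)^C}\cdot\frac{\log(1/\delta)}{\delta}.$$

A client that never communicates needs only $pT=O(\delta^{-1}\log(1/\delta))$.

### 4.4 Bounded degree and bursty outages

The steepest members collapse without any condition of large degree or expansion.

**Proposition 5 (Bottlenecks).** Take any graph of maximum degree $D$. Suppose that, given the rest of the trace, each $a_j^r$ has odds at least $\alpha$ of being $1$. A rule that uses only the least-lagged candidates satisfies

$$\mathbb EQ\ge\frac{\alpha}{2(D+1)}\,\mathbb E\ell_o^T.$$

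Under Assumption 1, this gives $N\mathcal E_T\le CD$, whatever the size of the network.

This covers SFG-L with $\gamma=0$ and SFG-Cut with $L<1$, whose lags remain integers. The odds condition holds for independent two-state Markov outages with positive initial and transition probabilities.

> **Principle (Forget your lead).** Penalise a model for falling behind a target pace, but do not let it accumulate credit for running ahead.

## 5 The SFG-Pace rule

**Definition 1 (SFG-Pace).** Fix a pace $u$, a threshold $H$ and lengths $\tau,\tau'$. Each epoch has $\tau$ *race* rounds followed by $\tau'$ rounds of Metropolis averaging. Each client holds a *deficit* $d_i$, reset to $0$ at the start of an epoch. In a race round, client $i$ does the following.

1. It finds $d=\min_{j\in S_i^t}d_j$.
2. If $d<\infty$, it averages uniformly the candidates that attain $d$. Otherwise it keeps its own model.
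3. It trains if available, and sets $d_i=\max(0,\,d+pu-a_i^t)$.
4. If $d_i\ge H$, the model *expires* and $d_i$ becomes $\infty$.

An offline client only advances its deficit. A message carries one extra scalar: the deficit during a race, and $|S_i^t|$ during averaging. The floor at zero and the expiry together limit how many clients one lucky model can take over.

**Theorem 6 (The frontier is attained).** For every $0<\varepsilon\le c$, there are parameters and a number $D_0$, all independent of $N$, with the following property. On every vertex-transitive graph with $D\ge D_0$ and $\mu\le1/2$, SFG-Pace is causal and mixing, and for large $T$,

$$v_T\ge v_*-\varepsilon-C\varepsilon^{5/4},\qquad \mathcal E_T\ge\exp\Big(-\sqrt{\chi/\varepsilon}-C\varepsilon^{-1/4}\log(1/\varepsilon)\Big).$$

Replacing $\varepsilon$ by $\varepsilon-C\varepsilon^{5/4}$ and comparing with Theorem 2 shows that, on these graphs, the best efficiency at speed $v_*-\varepsilon$ is

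$$\exp\big(-(1+o(1))\sqrt{\chi/\varepsilon}\big).$$

By Proposition 1, SFG-Pace has linear speed-up for every fixed $\varepsilon$. On the complete graph, giving up an arbitrarily small fixed amount of speed raises the effective number of clients from $\operatorname{polylog}N$ to order $N$.

## 6 Discussion and limitations

**What the results say about SFG.** Effective lag is an excellent guide to freshness, since weighting by it is asymptotically speed-optimal. It does not record how many independent gradients a model contains. This matters once noise, rather than the number of steps, limits accuracy.

**Limitations of the theory.** The bounds are asymptotic and their constants are not optimised. They make no numerical prediction for the hundred-client experiments of Wang et al. (2026a). We treat a common objective and do not analyse personalisation. Apart from Proposition 5, outages are independent over time. Limited merging obeys Theorem 2, but Theorem 3 does not cover its maximum-inherited counts.

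**Limitations of the rule.** The parameters of SFG-Pace depend on $p$ and $k$. Its guarantee needs a symmetric expander of large degree, and we have not tested it experimentally.

## 7 Conclusion

Under random outages, freshness and statistical efficiency obey a trade-off with an explicit exponent. On good expanders, any fixed steep discount of inherited lag drives a large network to the extreme where only polylogarithmically many clients count. Forgetting leads reaches the optimal trade-off and restores linear speed-up.

## Appendix A: Proofs

### A.1 Preliminaries

**Paths and lineages.** A *path* is a sequence $(J_t)$ with $J_t\in S^t_{J_{t+1}}$. It *trains* in round $t$ if $J_{t+1}$ is available, or equivalently if $J_t$ is. It then uses the gradient $(J_{t+1},t)$. Its *count* is its number of training rounds.

Given the trace and the weights, the *lineage* starts at $J_T=o$ and moves backwards with transition matrices $W^t$. It uses $(j,r)$ with probability $I_{jr}$. Its expected count before time $t$, given $J_t=j$, is $n_j^t$.

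In either direction of time, a path has one idle continuation with probability $1-p$. Otherwise it has $1+\xi$ training continuations, where $\xi\sim\mathrm{Bin}(D,pq)$. Let $U_m^*$ be the largest count of an $m$-round path ending at a given client. Summing $e^{\theta\cdot\text{count}}$ over paths gives $\mathbb Ee^{\theta U_m^*}\le e^{pm\kappa(\theta)}=e^{\theta v_*pm}$. Hence

$$\mathbb EU_m^*\le v_*pm,\qquad \mathbb E(U_m^*)^2\le C(1+pm)^2.\tag{1}$$

**Live neighbourhoods.** We have $(1-pq)^D\ge c$. By concavity, a client adjacent to $d$ given available clients has a live edge to at least one of them with probability

$$p\big(1-(1-q)^d\big)\le1-(1-pq)^d.\tag{2}$$

These events are independent across clients. In a breadth-first exploration, a failed attempt to reach a client only lowers its chance of being available. The size of a live ball around an available client is therefore dominated by that of a branching process with offspring $\xi$.

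**Metropolis averaging.** These matrices are doubly stochastic on every live component, and they average the two ends of an isolated live edge. By (2), a given edge is live and isolated with probability at least $p^2q(1-pq)^{2D}\ge cp/D$. For a probability vector $\nu$, it follows that

$$\mathbb E\|\nu W\|^2-\tfrac1N\le\big(1-cp(1-\lambda_2(P))\big)\big(\|\nu\|^2-\tfrac1N\big).\tag{3}$$

Since $\Phi^{r+1,T}$ is independent of $a^r$, we get $\mathbb En_o^T=pT$ and $\mathbb EQ=pT/N+O_G(1)$.

**Test functions.** For small $\varepsilon$, put $u=v_*-\varepsilon$, $K_\varepsilon=\theta^{-1}\sqrt{\chi/\varepsilon}$ and

$$\mathcal L\phi(x)=(1-p)\phi(x-pu)+p(1+k)\phi(x+1-pu).$$

The function $\kappa$ extends to $p=0$ as $(1+k)e^z-1$. By compactness of $[0,p_0]$, the numbers $\theta$, $v_*$, $\kappa''(\theta)$ and $1-pv_*$ are bounded above and away from zero. The Taylor expansions below are uniform in $p$ for the same reason.

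**Lemma 7.**

(a) Let $1\le|K-K_\varepsilon|\le K_\varepsilon/2$. There are $\vartheta=\theta+O(K^{-2})$ and $\lambda$, with $\lambda/(K-K_\varepsilon)\asymp K^{-3}$, such that $\phi(x)=e^{\vartheta x}\sin(\pi x/K)$ satisfies $\mathcal L\phi=e^{p\lambda}\phi$.

(b) Let $K=K_\varepsilon+1$. There are $\zeta\asymp K^{-3}$ and a continuous non-decreasing $\psi_1$, zero on $(-\infty,0]$ and one on $[K,\infty)$, such that

$$\psi_1(x)\le(1-p)\psi_1(x-pu)+p(1+k)e^{-\zeta}\psi_1(x+1-pu).\tag{4}$$

Moreover, $\psi_1(1)\ge cK^{-1}e^{-\theta K}$, and $\psi_1(x+1)\le C\psi_1(x)$ for $x\ge1$.

*Proof.* (a) For complex $z$ near $\theta$, $\mathcal Le^{zx}=e^{p(\kappa(z)-uz)}e^{zx}$. Take $z=\vartheta+\mathrm i\omega$ with $\omega=\pi/K$. Since $\operatorname{Im}\kappa(z)/\omega=\kappa'(\vartheta)+O(\omega^2)$, the intermediate value theorem gives $\vartheta=\theta+O(K^{-2})$ for which $\lambda=\kappa(z)-uz$ is real. The function $\kappa(z)-v_*z$ has a double zero at $\theta$, so

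$$\lambda=\theta\varepsilon-\tfrac12\kappa''(\theta)\omega^2+O(K^{-4})=\theta\varepsilon\big(1-K_\varepsilon^2/K^2\big)+O(K^{-4}).$$

Taking imaginary parts of the eigenvalue equation proves (a).

(b) Put $\zeta=\lambda/u$ and $\tilde\phi(x)=e^{\zeta x}\phi(x)\mathbf 1_{[0,K]}(x)$. Since $\phi\le0$ on $[-1,0]\cup[K,K+1]$, part (a) shows that $\tilde\phi$ satisfies (4). So does its normalised running maximum $\psi_1(x)=\sup_{y\le x}\tilde\phi(y)/\sup\tilde\phi$. The remaining claims follow from $\tilde\phi(1)\ge c/K$, from $\sup\tilde\phi\le Ce^{\theta K}$, and from $\sin\omega(x+1)\le2\sin\omega x$ on $[1,K-1]$. ∎

### A.2 Proof of Proposition 1

**Mixing.** A steep aggregation falls short of its best candidate's count by $\sum_jW_{ij}\Delta_j$. For $w\ge1/\beta$,

$$\sum_{j:\Delta_j\ge w}W_{ij}\Delta_j\le|S_i|\,we^{-\beta(w-L)}.\tag{5}$$

Taking $w=L+C\log D$ shows that the shortfall is at most $h_0=C(L+\log D)$.

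From any history, let $j$ have the largest count, and consider the following event. First, only $j$ is available for $m$ rounds. Then the edges of a spanning tree are made live one at a time, outwards from $j$, with all other clients offline.

Every client already reached leads every unreached client by at least $m-Nh_0$. For large fixed $m$, both ends of each new edge therefore give weight at least $1/2$ to the end already reached. Column $j$ of the product is then at least $2^{-N}$ entrywise, so its oscillation is at most $1-2^{-N}$.

The conditional probability of this event is bounded below. As $\operatorname{osc}$ is submultiplicative, $\mathbb E\operatorname{osc}(\Phi^{r,t})^2$ decays geometrically in $t-r$. Minkowski's inequality gives mixing.

**Descent.** Condition on the trace and put $\bar x^t=\sum_j\Phi_{oj}^{t,T}x_j^t$. Then $\bar x^{t+1}=\bar x^t-\eta\sum_jI_{jt}g_j^t$, and $I_t\le1$. The models at time $t$ have diameter at most $b_t=2\eta\Gamma\Xi_t$. The conditional mean of the step is therefore $-\eta I_t\bar g$, where $\|\bar g-\nabla f(\bar x^t)\|\le\Lambda b_t$. Its variance is at most $\eta^2\sigma^2\sum_jI_{jt}^2$.

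Smoothness, $\eta\Lambda\le1$ and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give

$$\mathbb E_tf(\bar x^{t+1})\le f(\bar x^t)-\tfrac\eta2I_t\|\nabla f(\bar x^t)\|^2+\tfrac\eta2\Lambda^2b_t^2+\tfrac12\Lambda\eta^2\sigma^2\sum_jI_{jt}^2.$$

Sum over $t$ and use $\|x_o^t-\bar x^t\|\le b_t$ to obtain

$$\mathbb E\sum_tI_t\|\nabla f(x_o^t)\|^2\le4f_0/\eta+2\Lambda\eta\sigma^2\mathbb EQ+4\Lambda^2\sum_t\mathbb Eb_t^2.$$

Now divide by $\mathbb En_o^T=v_TpT$. ∎

### A.3 Proof of Theorem 2

Let $\tau_0=\lceil C K_\varepsilon^4/p\rceil$ with $C$ large. Call $(j,r)$ an *$\varepsilon$-source* if $a_j^r=1$ and some path leaving $j$ at time $r+1$ has count at least $pum-1$ in its first $m$ rounds, for every $m\le\tau_0$.

**Lemma 8.**

(a) A pair $(j,r)$ is an $\varepsilon$-source with probability at most $Cpe^{-\sqrt{\chi/\varepsilon}}$.

(b) A path of $m$ rounds with count $U$ uses at least $U-pum-\tau_0$ such sources.

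*Proof.* (a) Use Lemma 7(a) with $K=K_\varepsilon-1$, so that $\lambda\le-cK^{-3}$. Give each path the position $2+\text{count}-pu\cdot\text{length}$, and stop it when it leaves $[1,K-2]$. Stopped positions lie in $[0,K-1]$, where $\phi\ge0$.

Let $\Sigma_m$ and $\Sigma'_m$ be the sums of $\phi$ over running and stopped paths after $m$ rounds. Independence of rounds gives $\mathbb E[\Sigma_{m+1}+\Sigma'_{m+1}-\Sigma'_m]=e^{p\lambda}\mathbb E\Sigma_m$. Hence

$$\mathbb E\Sigma_m\le e^{p\lambda m}\phi(2),\qquad\mathbb E\Sigma'_m\le\phi(2)\le C/K.$$

A path that witnesses a source either exits at the top, where $\phi\ge ce^{\theta K}/K$, or is still running after $\tau_0$ rounds, where $\phi\ge c/K$. By Markov's inequality, such a path exists with probability at most $Ce^{-\theta K}+Ce^{p\lambda\tau_0}\le Ce^{-\theta K_\varepsilon}$. This event is independent of $a_j^r$.

(b) Let $Y_t$ be the count in the first $t$ rounds minus $put$. For each integer $0\le y<Y_m$, take the last $r$ with $Y_r\le y$. Round $r$ trains, and $Y_{r+1}\in(y,y+1]$, so these rounds are distinct. At all later times, $Y_t>y\ge Y_{r+1}-1$. Each of these rounds therefore gives a source, unless it is among the last $\tau_0$. ∎

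The bound $v_T\le v_*$ follows from (1). Suppose $v_T\ge v_*-\varepsilon$, and let $\mathcal B$ be the set of $(\varepsilon+\varepsilon^{3/2})$-sources before time $T$. This change of parameter alters $\sqrt{\chi/\varepsilon}$ by $O(1)$. Applying Lemma 8 to the lineage gives, for $T\ge T_0$,

$$\mathbb E|\mathcal B|\le CNpTe^{-\sqrt{\chi/\varepsilon}},\qquad\mathbb E\sum_{(j,r)\in\mathcal B}I_{jr}\ge\tfrac12\varepsilon^{3/2}pT.$$

By Cauchy–Schwarz, $\mathbb EQ\ge c\varepsilon^3e^{\sqrt{\chi/\varepsilon}}pT/N$. Substitute this into the definition of $\mathcal E_T$. ∎

### A.4 Proof of Theorem 3

We show that every steep rule is very fast, and then apply Theorem 2.

**Parameters.** Let $N_*=D$ in part (i) and $N_*=N$ in part (ii). Put $\Theta=(e^L\log N_*)^{C_0}$. The constant $C_0$ is large, and the other constants in this proof do not depend on it. In part (ii), assume $\mu\le1/\Theta$.

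We prove $\mathcal E_T\le\Theta^6/N_*$, so we may assume $\Theta^6\le N_*$. Define $\varepsilon$, $K$ and $M$ by

$$e^{\theta K_\varepsilon}=N_*/\Theta^3,\qquad K=K_\varepsilon+1,\qquad M=K^4.$$

Then $K\asymp\log N_*$ is large, and $L+\log D\le CK$. Every set $A$ of at most $N_*/\Theta^2$ clients satisfies

$$\langle\mathbf 1_A,(P+P^2)\mathbf 1_A\rangle\le4|A|/\Theta.\tag{6}$$

Indeed, the left side is at most $2|A|^2/D$, and also at most $2|A|(\mu+|A|/N)$.

**Step 1: two consequences of steepness.** Let $y_i^t=(1+K^{-3})n_i^t-put$. By (5), always

$$y_i^{t+1}\ge y_i^t-h,\qquad h=CK.\tag{7}$$

Let $s=2L+C_1\log K$. Say that $j$ *wins at* $i$ if $i$ is available, $j\in S_i$, $|S_i|\le M$, and all other $l\in S_i$ have $y_l\le y_j-s$.

In that case, every other candidate has $\Delta_l\ge s/2$. For large $C_1$, inequality (5) bounds the shortfall by $K^{-3}/2$. Therefore

$$y_i^{t+1}\ge y_j^t+1-pu\quad\text{if $j$ wins at $i$.}\tag{8}$$

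**Step 2: a potential.** Choose a constant $B\ge1$ such that

$$(1-p)e^{-Bpu}+p(1-pq)^De^{B(1-pu)}\ge1+p.\tag{9}$$

This is possible because $pu\le\varrho$ for a constant $\varrho<1$. Convexity gives $e^{Bpu}\le1+Cpe^{B\varrho}$, so it suffices that $(1-pq)^De^B\ge2+Ce^{B\varrho}$.

Define

$$\psi_2(x)=\psi_1(1)e^{B\min(x-2,0)},\qquad\psi=\max(\psi_1,\psi_2),\qquad Z_t(b)=\sum_i\psi(y_i^t-b).$$

The function $\psi$ is continuous and non-decreasing, with values in $(0,1]$. It satisfies $\psi(x+1)\le C\psi(x)$ for all $x$.

Condition on the trace before round $t$, fix $b$, and write $z_i=y_i^t-b$. Call $i$ *safe* if $z_i\ge K+h$, and *exposed* otherwise. Let $Z^\circ(b)$ be the contribution of the exposed clients to $Z_t(b)$.

**Lemma 9.** If $Z_t(b)\le2M$, there is a random variable $Y$ with

$$0\le Y\le Z_{t+1}(b),\qquad\mathbb EY\ge Z_t(b),\qquad\operatorname{Var}Y\le CpZ^\circ(b).$$

*Proof.* Let $Y=\sum_iY_i$, where

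$$Y_i=\begin{cases}1&\text{if $i$ is safe,}\\ \psi(z_i-pu)&\text{if $i$ is exposed and unavailable,}\\ \psi(z_j+1-pu)&\text{if an exposed $j$ wins at $i$,}\\ 0&\text{otherwise.}\end{cases}$$

The cases are disjoint, and a winner is unique. By (7) and (8), $Y\le Z_{t+1}(b)$. Attribute $Y_i$ to $i$ in the first two cases and to $j$ in the third.

*The mean.* Suppose that $j$ is exposed and $\psi_2(z_j)>\psi_1(z_j)$, so that $z_j<1$. Count only the rounds in which $j$ is unavailable or has no live neighbour. By (9), $j$ is attributed at least $(1+p)\psi(z_j)$ in expectation.

Call the other exposed clients *leaders*. A leader $j$ has $\psi(z_j)=\psi_1(z_j)$ and $z_j>0$. Its *rivals* are the clients $l\ne j$ with $z_l>z_j-s$. Put $\omega_j=\sum_{l\text{ rival}}(P+P^2)_{jl}$.

The expected number of available $i$ with $j\in S_i$ is $p(1+k)$. A union bound shows that the expected number of these whose candidate set contains a rival is at most $Cp\omega_j$. By Markov's inequality, the expected number with $|S_i|>M$ is at most $Cp/M$. The leader wins at all the others. By (4) and $\zeta\asymp K^{-3}$, it is attributed in expectation at least

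$$(1+cpK^{-3}-Cp\omega_j)\,\psi(z_j).$$

It therefore suffices to prove

$$\sum_{j\text{ leader}}\omega_j\psi(z_j)\le K^{-4}Z^\circ(b).\tag{10}$$

All leaders and their rivals lie in $A=\{i:z_i>-s\}$. For large $C_0$,

$$|A|\le2M/\psi(-s)\le CK^5e^{\theta K+Bs}\le N_*/\Theta^2.$$

For a leader $j$ and its rival $l$, we have $\psi(z_j)\le C^{s+1}\min(\psi(z_j),\psi(z_l))$. Let $A_w=\{i\in A:\psi(z_i)>w\}$, and let $w_*$ be the largest value of $\psi$ at an exposed client. Writing the minimum as an integral over $w$ and using (6), the left side of (10) is at most

$$C^{s+1}\int_0^{w_*}\langle\mathbf 1_{A_w},(P+P^2)\mathbf 1_{A_w}\rangle\,dw\le\frac{4C^{s+1}}{\Theta}\int_0^{w_*}|A_w|\,dw.$$

There are at most $2M$ safe clients, so the last integral is at most $2Mw_*+Z^\circ\le3MZ^\circ$. This gives (10) for large $C_0$.

*The variance.* Put $\bar\psi_j=\psi(z_j+1)$ for exposed $j$, and $\bar\psi_j=0$ for safe $j$. For exposed $i$, the variable $Y_i$ depends only on $(a_i,S_i)$ and lies in $[0,\sum_{j\in S_i}\bar\psi_j]$.

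Switching off client $i$, or a live edge at $i$, only shrinks candidate sets, and only those of clients in $S_i$. Switching off an edge that is not live changes nothing. The Efron–Stein inequality for independent bits gives

$$\operatorname{Var}Y\le\mathbb E\sum_ia_i|S_i|\Big(\sum_{l\in S_i}\sum_{j\in S_l}\bar\psi_j\Big)^2\le\sum_j\bar\psi_j^2\,\mathbb E[a_jV_j^5],$$

where $V_j$ is the size of the live ball of radius $4$ around $j$. Here Cauchy–Schwarz contributes $V_j^2$, the choice of $(i,l)$ contributes $V_j^2$, and $|S_i|\le V_j$.

The domination in Appendix A.1 gives $\mathbb E[a_jV_j^5]\le Cp$. Finally, $\bar\psi_j^2\le C\psi(z_j)$. ∎

**Step 3: a smoothed maximum barely retreats.** Let $\Upsilon(x)=(1-x/M)_+^2$. The map $b\mapsto\Upsilon(Z_t(b))$ is a distribution function. It vanishes for $b\le\min_iy_i^t-K$ and has an exponential tail above $\max_iy_i^t$. Its mean $F_t$ therefore satisfies

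$$\min_iy_i^t-K\le F_t\le\max_iy_i^t+O_G(1),\tag{11}$$

and

$$F_t-F_{t+1}=\int_{\mathbb R}\big[\Upsilon(Z_{t+1}(b))-\Upsilon(Z_t(b))\big]\,db.$$

The function $\Upsilon$ is non-increasing, and its derivative is $2/M^2$-Lipschitz. Whenever $Z_t(b)\le2M$, Lemma 9 thus gives

$$\mathbb E\Upsilon(Z_{t+1}(b))\le\Upsilon(Z_t(b))+CpZ^\circ(b)/M^2.\tag{12}$$

Since $N>2M$, we can choose $b_0$ with $Z_t(b_0)=2M$. Split the integral into three ranges.

- For $b<b_0-h$, the integrand is zero by (7).
- For $b_0-h\le b\le b_0$, its expectation is at most $\mathbb E\Upsilon(Z_{t+1}(b_0))\le Cp/M$.
- For $b>b_0$, use (12). The exponential left tail of $\psi$ gives $\int_{-\infty}^{\min(x,K+h)}\psi\le(K+h+1)\psi(x)$. Hence $\int_{b_0}^\infty Z^\circ(b)\,db\le CKM$.

Together these give $\mathbb E[F_{t+1}-F_t]\ge-CpK/M=-CpK^{-3}$.

**Step 4: conclusion.** Since $n^t=\sum_{r<t}\Phi^{r+1,t}a^r$, the counts at time $t$ differ by at most $\Xi_t$. Mixing and (11) now give, for every $m\le T$,

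$$\mathbb E\big[n_o^T-\max_jn_j^{T-m}\big]\ge(v_*-\varepsilon')pm-O_G(1),\qquad\varepsilon'=\varepsilon+CK^{-3}.\tag{13}$$

Take $m=T$ and apply Theorem 2 with $\varepsilon'+K^{-3}$. Because $\sqrt{\chi/(\varepsilon'+K^{-3})}=\theta K_\varepsilon-O(1)$, we obtain

$$\mathcal E_T\le CK^6\Theta^3/N_*\le\Theta^6/N_*.$$

This proves (i) and (ii), with exponent $6C_0$.

In (iii), $\varepsilon'=(1+o(1))\chi/\log^2N$, so (13) gives the lower bound on speed. Conversely, fix $a\in(0,1)$. A rule with $v_T\ge v_*-a\chi/\log^2N$ would have $\mathcal E_T=o(1/N)$ by Theorem 2. This contradicts $\mathcal E_T\ge v_T/N$. ∎

### A.5 Proof of Corollary 4

Each training step multiplies the aggregate by $1-\eta$ and adds $\eta$ times a fresh sign. The last step at $o$ alone gives $\delta\ge p\eta^2$, so $\eta\to0$ as $\delta\to0$.

The mean of $x_o^T$ is the expectation of $(1-\eta)^{\text{count}}$ over the lineage. Jensen's inequality and (1) give $\sqrt\delta\ge(1-\eta)^{v_*pT}$. Hence

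$$\eta pT\ge c\log(1/\delta).\tag{14}$$

Keep the notation of Appendix A.4, and put $m=\lfloor c'K^{-3}/(p\eta)\rfloor$ for a small constant $c'$. For small $\delta$, this number is large and at most $T$.

Let $U$ be the count of the lineage in the last $m$ rounds. Let $U'\le U$ be the number of $(\varepsilon'+K^{-3})$-sources it uses there. By (13), Lemma 8(b) and (1),

$$\mathbb EU'\ge\tfrac12K^{-3}pm,\qquad\mathbb EU^2\le C(pm)^2.$$

The coefficients in $x_o^T$ of the signs at these sources therefore have expected sum at least

$$\eta\,\mathbb E\big[U'(1-\eta)^U\big]\ge\eta\big(\mathbb EU'-\eta\,\mathbb EU^2\big)\ge cK^{-6}.$$

By Lemma 8(a), the window contains at most $Cpm\Theta^3\le C\Theta^3/\eta$ sources in expectation. The signs are independent, so Cauchy–Schwarz gives $\delta\ge c\eta K^{-12}\Theta^{-3}$. Combining this with (14) proves the lower bound.

An isolated client has $\mathbb E(x^T)^2\le(1-p\eta)^T+\eta$. Taking $\eta=\delta/2$ gives the last claim. ∎

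### A.6 Proof of Proposition 5

We use a switching argument of the kind behind Russo's formula in percolation. By induction, $n_o^T$ is the largest count of a path ending at $(o,T)$, and the lineage is always a maximiser.

Select one maximiser for each trace. Let $A_{jr}$ be the event that it idles at $j$ in round $r$, so that $\sum_{j,r}\mathbb P(A_{jr})=\mathbb E\ell_o^T$. Let $A'_{jr}$ be the event that $a_j^r=1$ and every maximiser has $J_r=j$ or $J_{r+1}=j$.

On $A_{jr}$, switch $a_j^r$ to $1$. The selected path gains one. Every path that avoids $j$ at both times existed before, with the same count. The new trace therefore lies in $A'_{jr}$, and $\mathbb P(A'_{jr})\ge\alpha\mathbb P(A_{jr})$.

For a given $r$, at most two events $A'_{jr}$ occur. When one does, the influences of round $r$ sum to one and are supported on $S_j^r$. Their squares then sum to at least $1/(D+1)$. Summing over $r$ proves the first claim.

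Under Assumption 1, take $\alpha=p$. By (1), $\mathbb E\ell_o^T\ge(1-pv_*)T\ge cT$, which gives $N\mathcal E_T\le CD$. ∎

### A.7 Proof of Theorem 6

Take $u=v_*-\varepsilon$, $K=K_\varepsilon+1$ and

$$H=K+C_2\log K,\qquad\tau=\lceil K^{7/2}/p\rceil,\qquad\tau'=\lceil C_3K/p\rceil,$$

with large constants $C_2,C_3$.

The rule is causal. With positive probability, over $N$ consecutive epochs, nobody is available during races and every edge is live during averaging. The product of the weights is then entrywise positive. Mixing follows as in Appendix A.2.

**Step 1: comparison with a tree.** Consider a branching process in which each particle idles with probability $1-p$, and otherwise trains and becomes $1+\xi$ particles. Up to time $\tau$, its size has fourth moment at most $e^{Cp\tau}$. By (2), the number of clients reached by paths from a given client obeys the same bound.

These paths, in either direction of time, can be coupled to agree with the tree for $\tau$ rounds, except with probability $Cp\tau e^{Cp\tau}/D$. To see this, suppose that they occupy $n$ distinct clients. Compare the live-edge indicators of the available ones with independent $\mathrm{Bernoulli}(pq)$ variables.

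- Indicators between occupied clients all vanish in both systems, except with probability $Cn^2p^2q$.
- The indicators leading to an unoccupied client have the same marginals in both systems. Any two are both positive with probability at most $pq^2$. They can therefore be coupled to agree, with at most one positive, at a cost of $Cpq^2$ per pair. These costs sum in expectation to at most $Cn^2p^2\cdot Dpq^2$.

Both errors are at most $Cn^2p/D$. Summing over rounds proves the claim. For fixed $\varepsilon$, the error tends to zero as $D\to\infty$, uniformly in $p$ and the graph.

Now give the root the position $H$, which represents deficit zero. A particle at $y$ moves to $y-pu$ when it idles. When it trains, its offspring are at $\min(H,y+1-pu)$. Particles at non-positive positions are killed. Let $\mathsf X$ be one plus the total number of extra particles born in $\tau$ rounds.

**Lemma 10.** The killed process survives for $\tau$ rounds with probability at least $1-K^{-3}$. Moreover, $\mathbb E[\mathsf X^2\mathbf 1\{\mathsf X>R\}]\le1/2$ for some

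$$R=\exp\big(\theta K+O(\sqrt K\log K)\big).$$

*Proof. Survival.* Let $\mathcal G(r)=\mathbb E[1-(1-r)^{1+\xi}]$. For $r\le r_0=cK^{-3}$, we have

$$\mathcal G(r)\ge(1+k)r-Cr^2\ge(1+k)e^{-\zeta}r.$$

By (4) and induction on time, a particle at $y\le H$ has survivors at any given later time with probability at least $r_0\psi_1(y)$. This equals $r_0$ for $y\ge K$.

For the first $t_1=\lfloor(H-K)/(pu)\rfloor$ rounds, all particles stay at or above $K$. The root therefore survives with probability at least $r_{t_1}$, where

$$r_{t+1}=(1-p)r_t+p\mathcal G(r_t)\ge r_t+cp\,r_t(1-r_t).$$

The odds $r_t/(1-r_t)$ grow by a factor at least $1+cp$ per round. For large $C_2$, we get $r_{t_1}\ge1-K^{-3}$.

*Family size.* Use Lemma 7(a) with width $H+2+2/\theta$. Then $0<\lambda\le CK^{-3}\log K$, and differentiation shows that $\phi$ increases on $[0,H+2]$.

Give a living particle at $y$ the value $V(y)=\phi(y+1)/\phi(1)$, and a killed particle the value zero. Then $1\le V(y)\le\Psi:=CKe^{\theta H}$. The expected total value of its successors is at most $e^{p\lambda}V(y)$, because capping and killing only lower values. Each successor has value at most $CV(y)$.

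Put

$$\alpha_t=K^{-3}\Psi^{-1}e^{-pt(\lambda+C_4K^{-3})},\qquad\alpha'=K^{-3}\alpha_\tau.$$

For a particle at $y$ in round $t$, let $E$ be $\alpha_{t+1}$ times the total value of its successors, plus $\alpha'$ times the number of extra births. Training increases $E$ over its idle value by an amount between $0$ and $C(1+\xi)\alpha_{t+1}V(y)$. Since $\alpha_{t+1}V(y)\le K^{-3}$ and $\xi$ has bounded exponential moments,

$$\log\mathbb Ee^E\le\mathbb EE+CpK^{-3}\alpha_{t+1}V(y)\le\alpha_tV(y)$$

for large $C_4$.

Thus $\exp(\alpha_t\cdot\text{total value}+\alpha'\cdot\text{births so far})$ is a supermartingale, and $\mathbb Ee^{\alpha'\mathsf X}\le C$. The number $R=K^2/\alpha'$ has the stated size, and

$$\mathbb E[\mathsf X^2\mathbf 1\{\mathsf X>R\}]\le CR^2e^{-K^2}\le\tfrac12.\qquad∎$$

**Step 2: speed.** Run the deficit recursion along a path, starting from zero. It stays below $H$ exactly when, on every time interval, $pu\cdot\text{length}-\text{count}<H$. This condition is invariant under time reversal.

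By Step 1 and Lemma 10, for large $D$, such a path crosses the race and ends at a given client with probability at least $1-2K^{-3}$. The rule takes minimum deficits, so that client is then unexpired.

Every lineage from an unexpired client follows the deficit recursion without expiring, and so has count at least $pu\tau-H$ in the race. The position of the lineage at the end of a race is independent of that race, because deficits are reset in each epoch. Hence, for large $T$,

$$v_T\ge\frac{(1-2K^{-3})(pu\tau-H)}{p(\tau+\tau')}-O_G(1/T)\ge u-CK^{-5/2}.$$

Since $K\asymp\varepsilon^{-1/2}$, this is the speed bound.

**Step 3: concentration of influence in one race.** Index the race by times $0,\dots,\tau$, and let $X_j^r=\sum_i\Phi_{ij}^{r,\tau}$. Let $\bar X_j^r$ count the clients ever reached from $(j,r)$ during the race by paths whose deficit, restarted at zero, has stayed below $H$.

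An expired model is never passed to another client, and the deficit recursion is monotone in its initial value. Therefore $X_j^r\le\bar X_j^r$. The variable $\bar X_j^r$ depends only on rounds from $r$ onwards. Lemma 10, the coupling and the fourth-moment bound give, for $D\ge D_0$,

$$\mathbb E\big[(\bar X_j^r)^2\mathbf 1\{\bar X_j^r>R\}\big]\le1.$$

By vertex-transitivity, $\mathbb EX_j^0=1$. For the same reason, $\sum_{r<\tau}\mathbb E[X_j^{r+1}a_j^r]$ is the expected count of a lineage in the race, which is at most $v_*p\tau$ by (1). Splitting according to whether $\bar X$ exceeds $R$ yields

$$\mathbb E(X_j^0)^2\le R+1,\qquad\sum_{r<\tau}\mathbb E\big[(X_j^{r+1})^2a_j^r\big]\le(Rv_*+1)p\tau.$$

For a probability vector $\nu$, Cauchy–Schwarz gives $(\nu\Phi^{r,\tau})_j^2\le X_j^r\sum_i\nu_i^2\Phi^{r,\tau}_{ij}$. After summing over $j$ and taking expectations, transitivity makes the coefficient of $\nu_i^2$ independent of $i$. Averaging that coefficient over $i$ gives

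$$\mathbb E\|\nu\Phi^{0,\tau}\|^2\le(R+1)\|\nu\|^2,\qquad\mathbb E\sum_{j,\,r<\tau}(\nu\Phi^{r+1,\tau})_j^2a_j^r\le CRp\tau\|\nu\|^2.\tag{15}$$

**Step 4: summing over epochs.** Let $\nu$, $\nu'$ and $\nu''$ be the laws of the lineage, given the trace, at the end of an epoch, at the end of its race and at its start. Each depends only on later rounds. For large $C_3$, inequalities (3) and (15) give

$$\mathbb E\|\nu'\|^2\le\frac1N+\frac{\mathbb E\|\nu\|^2}{2(R+1)},\qquad\mathbb E\|\nu''\|^2\le(R+1)\,\mathbb E\|\nu'\|^2.$$

Number the complete epochs backwards from $T$ by $m=0,1,\dots$ By induction, in epoch $m$,

$$\mathbb E\|\nu\|^2\le\frac{2(R+1)}N+2^{-m},\qquad\mathbb E\|\nu'\|^2\le\frac2N+2^{-m}.$$

By (15), the race contributes at most $CRp\tau\,\mathbb E\|\nu'\|^2$ to $\mathbb EQ$. The averaging rounds contribute at most $p\tau'\,\mathbb E\|\nu\|^2$, since they do not increase the norm and each is independent of the later weights.

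Summing gives $\mathbb EQ\le CRpT/N+O_G(1)$. With the speed bound, $\mathcal E_T\ge c/R$ for large $T$. Finally, $\theta K=\sqrt{\chi/\varepsilon}+O(1)$ and $\sqrt K\log K\asymp\varepsilon^{-1/4}\log(1/\varepsilon)$, which gives the stated efficiency. ∎
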